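# Ghost components in PCA after feature screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influential Features PCA (IF-PCA) keeps the features that look least Gaussian and applies PCA to them. Its screen sees one feature at a time and ignores the order of the subjects. We ask whether such a screen can create principal components that the population does not have.

It can, once the features share a factor. For a single Gaussian population with finitely many factors, we find the limit of post-selection PCA at a fixed threshold, for a general class of normality scores. After the true factors come nonlinear functions of them, which we call ghosts. Using Ehrhard's inequality, we show that every omnibus score in the class produces infinitely many ghosts whenever each feature is more likely to be dropped than kept. Ghosts can hide a class structure that PCA without screening recovers.

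For equally correlated features and the high Kolmogorov–Smirnov (KS) thresholds used by IF-PCA, one ghost keeps a nonvanishing strength. We find it in closed form, together with the sharp phase transition at which it leaves the noise bulk. Its histogram has two peaks, although the data have no clusters.

## 1. Introduction

Consider $n$ subjects measured on $p\gg n$ features. Let $x_j\in R^n$ be the $j$-th column of the data matrix, and let $W_j$ be that column centered and divided by its sample standard deviation. The IF-PCA method of Jin and Wang (2016) computes the KS scores
$$\psi(x_j)=\sqrt n\,\sup_v\Big|\frac1n\sum_{i=1}^n1\{W_j(i)\le v\}-\Phi(v)\Big|.\tag{1.1}$$
It keeps the set $J$ of features with the largest scores, and clusters the subjects using the leading eigenvectors of $W_JW_J'=\sum_{j\in J}W_jW_j'$. We write $\hat\lambda_1\ge\hat\lambda_2\ge\dots$ and $\hat\eta_1,\hat\eta_2,\dots$ for the eigenvalues and unit eigenvectors of this matrix.

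The same data are used twice, which raises a question. *Can the screening step create a principal component that is absent from the population?*

### 1.1. Where a ghost comes from

There is a good reason to expect a negative answer. Suppose the columns are independent, each with iid entries. The score is symmetric in the subjects, so a retained column is still exchangeable. It has sum zero and squared norm $n-1$, and therefore
$$E[W_jW_j'\mid j\in J]=I-{\bf 11}'/n$$
exactly. Selection favors no direction.

Now let the features share a factor:
$$x_j=\sqrt\rho\,f+\sqrt{1-\rho}\,z_j,\qquad f,z_1,\dots,z_p\overset{iid}\sim N(0,I_n),\qquad 0<\rho<1.\tag{1.2}$$
The subjects are still iid from one Gaussian population, and each column is still $N(0,I_n)$. But the skewness statistic $n^{-1/2}\sum_i(x_j(i)^3-3x_j(i))$ now contains the term
$$3\rho\sqrt{1-\rho}\;n^{-1/2}\sum_i(f_i^2-1)z_j(i).$$
So a feature looks skewed partly because its noise has a large projection on the vector $(f_i^2-1)_{i\le n}$. This vector is the same for all features, and PCA adds up the effect over all that are retained.

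### 1.2. An example with equal correlations

For the KS score in model (1.2), the answer is explicit. Define
$$g_\rho(x)=x\Big[(1-\rho)^{-3/2}e^{-\rho x^2/(2(1-\rho))}-1\Big],\qquad 
\ell_\rho=\frac{\rho(1-\rho)\,[(1-\rho^2)^{-3/2}-1]}{\sqrt{(1-\rho)/(1+\rho)}-(1-\rho)^2/2}.\tag{1.3}$$
Keep the $m=o(p)$ features with the largest scores. The first component estimates $f$. A second eigenvalue leaves the noise bulk exactly when $\lim m/n>\ell_\rho^{-2}$. When $m\gg n$, the entries of $\hat\eta_2$ are asymptotically proportional to $g_\rho(f_i)$.

*Table 1. Strength of the ghost, and the critical number of retained features per subject.*

| $\rho$ | .3 | .5 | .7 | .9 |
|---|---|---|---|---|
| $\ell_\rho$ | .065 | .298 | .977 | 4.44 |
| $\ell_\rho^{-2}$ | 235 | 11.2 | 1.05 | .051 |

The function $g_\rho$ is odd and has exactly two critical points, so the density of $g_\rho(f_i)$ has two poles. The analyst thus sees an outlying eigenvalue whose eigenvector has a histogram with two sharp peaks. Repeating the analysis on a disjoint set of features reproduces the same eigenvector.

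### 1.3. Connection to earlier work

Jin and Wang (2016) prove consistency of IF-PCA for independent noise. Jin, Ke and Wang (2017) bound the post-selection spectrum for a $\chi^2$ screen and derive a phase transition for clustering; see also Chen, Jin and Ke (2023). Their extension to colored noise assumes a well-conditioned covariance, which excludes a common factor. In those settings the selected noise acts as an error term. Here it has a structure of its own, which we identify.

That screening can manufacture signal in regression is Freedman's (1983) paradox. The closest unsupervised result we know is that of Balanov, Zabatani and Bendory (2025), who show that noise selected by template matching reproduces the templates. In both cases the analyst supplies the direction, as a response or a template. The score (1.1) is given no direction. Fontes and Soneson (2011) propose a criterion for choosing a variable filter before PCA, and Moscovich and Rosset (2022) show that unsupervised filtering biases cross-validation. We are not aware of a previous result in which a symmetric marginal screen creates components from Gaussian data.

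### 1.4. Summary and contributions

We make three contributions. First, we identify the limit of post-selection PCA for general scores and loadings (Theorem 2.1). Second, we show that the distortion has a definite sign and infinite rank (Theorem 2.2), and that it can destroy clustering (Corollary 2.1). Third, we solve model (1.2) at diverging KS thresholds (Theorem 2.3). This last step needs the tail of the KS statistic for non-identically distributed observations, with relative error $o(1)$ (Theorem 2.4).

### 1.5. Content and notations

Section 2 states the results and derives them from Theorem 2.4 and four lemmas, which are proved in the appendix. Section 3 discusses a remedy and the limits of the analysis.

We write $\phi$ for the $N(0,1)$ density and $H_k$ for the monic Hermite polynomials. Matrix norms are spectral unless marked $F$. The letter $C$ is a generic constant, and $L_p$ is a generic factor bounded by a power of $\log p$. Limits of random quantities are in probability.

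## 2. Main results

### 2.1. The factor model

Fix $\theta\in(0,1)$ and $d\ge1$, and let $n=p^\theta$. The matrix $F\in R^{n,d}$ has iid rows $f_i\sim N(0,I_d)$. The loadings $a_j$ are iid from a law $\nu$ on $\{\|a\|\le\bar a\}$, where $\bar a<1$ and $\int aa'\,d\nu$ is positive definite. With $\sigma_a=(1-\|a\|^2)^{1/2}$, we observe
$$x_j=Fa_j+\sigma_{a_j}z_j,\qquad z_j\overset{iid}\sim N(0,I_n),\tag{2.1}$$
where factors, loadings and noise are independent. Feature-wise means and scales may be added, since they do not affect $W$.

For a function $g$ on $R^d$, put $g[F]=n^{-1/2}(g(f_1),\dots,g(f_n))'$. Norms and inner products of functions refer to the standard Gaussian measure.

### 2.2. Conditions on the score and the limiting operator

**Definition 2.1.** A score $\psi$, computed from the normalized column, is *regular* if there is a nonempty countable Donsker class $\mathcal H$ of nonzero functions orthogonal to $1,x,x^2$ such that
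$$\psi(x)=\sup_{h\in\mathcal H}\Big|n^{-1/2}\sum_ih(x_i)\Big|+o_P(1)\qquad\text{for }x\sim N(0,I_n).$$
It is *omnibus* if, in addition, the span of $\mathcal H$ is dense in $\{1,x,x^2\}^\perp$.

By Durbin (1973), the KS score is regular, with $\mathcal H=\{h_v:v\text{ rational}\}$ and
$$h_v(x)=1\{x\le v\}-\Phi(v)+\phi(v)x+\tfrac12v\phi(v)(x^2-1).\tag{2.2}$$
It is omnibus because $h_v$ is the projection of $1\{x\le v\}$ on $\{1,x,x^2\}^\perp$. The Kuiper score and the square root of the Cramér–von Mises score are other norms of the same process, and are also omnibus. The absolute skewness and excess kurtosis, scaled by $\sqrt n$, are regular but not omnibus.

Let $\mathbb G$ be an isonormal Gaussian process indexed by square-integrable functions of $(f,z)\sim N(0,I_{d+1})$. Let $\mathcal B$ be the $\sigma$-field generated by its values on centered functions of $f$ alone. Put
$$x_a=a'f+\sigma_az,\qquad \xi(g)=\mathbb G(g(f)z),\qquad \Psi_a=\sup_{h\in\mathcal H}|\mathbb G(h(x_a))|.$$
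Here $\Psi_a$ is the limiting score of a feature with loading $a$, and $\xi(g)$ is the limiting projection of its noise on $g[F]$. Fix a threshold $t>0$, let $\chi_a=1\{\Psi_a>t\}$, and define
$$\pi_a=E[\chi_a\mid\mathcal B],\qquad \beta_a(g)=E[\xi(g)\chi_a\mid\mathcal B],\qquad q_a(g)=E[(\xi(g)^2-\|g\|^2)\chi_a\mid\mathcal B].$$
Averaging over the loadings gives
$$c=\int\sigma_a^2\pi_a\,d\nu,\qquad M=\int\pi_a\,aa'\,d\nu,\qquad\Gamma(g)=\int\sigma_a\beta_a(g)\,a\,d\nu.$$
Each $\mathbb G(h(x_a))$ has positive variance given $\mathcal B$. Hence $\pi_a>0$ and $M$ is invertible.

**Definition 2.2.** The *ghost operator* $\mathcal K$ is the symmetric operator, on the functions of $f$ orthogonal to all affine functions, with quadratic form
$$\langle g,\mathcal Kg\rangle=\int\sigma_a^2q_a(g)\,d\nu-\Gamma(g)'M^{-1}\Gamma(g).\tag{2.3}$$
Its positive eigenvalues are $\lambda_1\ge\lambda_2\ge\dots$, padded with zeros if there are only finitely many. The eigenfunctions of positive eigenvalues are the *ghosts*.

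The operator is random through $\mathcal B$, and it is Hilbert–Schmidt by (B.1) below. The last term of (2.3) is the part of the selection bias that the first $d$ components absorb.

Let $e_0=1,e_1,e_2,\dots$ be the orthonormal Hermite basis on $R^d$, ordered by degree. By Skorokhod's theorem, we may place the data and $\mathbb G$ on one probability space so that $n^{-1/2}\sum_ie_r(f_i)\to\mathbb G(e_r)$ for all $r\ge1$. We use this coupling throughout.

### 2.3. Main theorems: the ghosts of a fixed threshold

**Theorem 2.1.** *Consider model (2.1) with a regular score. Fix $t>0$ and let $J=\{j:\psi(x_j)>t\}$. As $p\to\infty$:*

*(a) $\hat\lambda_d/p\to\infty$, and the span of $\hat\eta_1,\dots,\hat\eta_d$ approaches the column space of $F$.*

*(b) $\hat\lambda_{d+k}/p\to c+\lambda_k$ for each fixed $k\ge1$, while $\hat\lambda_k/p\to c$ if $\min(k,n-k)\to\infty$.*

*(c) On the event that $\lambda_k$ is positive and simple, with unit eigenfunction $\eta_k$, signs can be chosen so that $\langle\hat\eta_{d+k},g[F]\rangle\to\langle\eta_k,g\rangle$ for every polynomial $g$.*

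Since $\hat\eta_{d+k}$ and $\eta_k$ both have norm one, part (c) accounts for the whole eigenvector. Without screening, $\chi_a=1$ and $\mathcal K=0$. The next theorem shows that screening changes this drastically.

**Theorem 2.2.** *Suppose the score is omnibus.*

*(a) For every $\nu$, the operator $\mathcal K$ has infinitely many positive eigenvalues on the event that $\pi_a<1/2$ for $\nu$-almost all $a$. The probability of this event tends to one as $t\to\infty$.*

*(b) If $\nu$ has finite support, then for every $t>0$, $\mathcal K$ has infinitely many positive eigenvalues almost surely.*

Part (b) covers model (1.2), and more generally any finite number of modules of features with a common loading in each.

### 2.4. A corollary and a phase transition

We first add two classes, with signals of the size studied by Jin and Wang. Let $y_1,\dots,y_n$ be iid two-valued labels with mean zero and variance one, independent of everything else. Add $\mu_jy$ to column $j$ of (2.1). Here $|\mu_j|\asymp(\log p/n)^{1/6}$ on a fixed set $S$ of size $p^{1-\vartheta}$, and $\mu_j=0$ elsewhere.

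**Corollary 2.1.** *Suppose $2\theta/3<\vartheta<\min\{\theta,(3+\theta)/6\}$. Without screening, $\cos^2(\hat\eta_{d+1},y)\to1$. With an omnibus screen at a fixed threshold, in either case of Theorem 2.2, $\cos^2(\hat\eta_k,y)\to0$ for every fixed $k$.*

The range of $\vartheta$ is nonempty for every $\theta$. The failure occurs even if the screen retains every useful feature.

We next let the threshold diverge, as it does in the theory of IF-PCA. For $0<\gamma<\infty$, define
$$\Lambda_\gamma(\ell)=\begin{cases}(1+\ell)\big(1+1/(\gamma\ell)\big),&\gamma\ell^2>1,\\ (1+\gamma^{-1/2})^2,&\gamma\ell^2\le1.\end{cases}$$

**Theorem 2.3.** *In model (1.2), let $J$ consist of the $m$ features with the largest KS scores. Consider the three quantities*
$$\frac{\hat\lambda_2}{(1-\rho)m},\qquad\frac{\hat\lambda_3}{(1-\rho)m},\qquad\cos^2(\hat\eta_2,g_\rho[f]).$$

*(a) If $m/n\to\gamma\in(0,\infty)$, their limits are*
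$$\Lambda_\gamma(\ell_\rho),\qquad(1+\gamma^{-1/2})^2,\qquad\frac{(\gamma\ell_\rho^2-1)_+}{\gamma\ell_\rho^2+\ell_\rho}.$$

*(b) For any $\omega_p\to\infty$, their limits are $1+\ell_\rho$, $1$ and $1$, simultaneously over all $m\in[n\omega_p,\,p/\omega_p]$.*

*(c) The third quantity tends to zero simultaneously over all $m\in[2,\,n/\log^2p]$.*

Because part (b) is simultaneous in $m$, it applies to any data-driven threshold that lands in this range.

### 2.5. Tail probability of the KS statistic given the factor

Consider model (1.2) and write $\sigma=\sqrt{1-\rho}$. Define
$$V_0=\frac{\arccos\rho-1+\rho}{2\pi},\qquad V_2=\frac1{2\pi}\Big[\sqrt{\frac{1-\rho}{1+\rho}}-\frac{(1-\rho)^2}2\Big].$$
Both are positive. For a smooth function $b$, put
$$T_t(b)=\frac1{\sqrt{8\pi V_0V_2}}\exp\Big\{-\frac{(t-b(0))^2}{2V_0}+\frac{b'(0)^2}{2V_2}\Big\}.\tag{2.4}$$
The mean of $h_v$ under $N(s,\sigma^2)$ is
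$$\bar h_v(s)=\Phi\Big(\frac{v-s}\sigma\Big)-\Phi(v)+\phi(v)s+\tfrac12v\phi(v)(s^2-\rho).$$
For $u\in R^n$, let
$$B_n(v)=n^{-1/2}\sum_i\bar h_v(\sqrt\rho f_i),\qquad k_v(x)=\sigma\bar h_v'(\sqrt\rho\,x),\qquad b_u(v)=B_n(v)+\langle u,k_v[f]\rangle.$$

**Theorem 2.4.** *There are sets $\mathcal F_{n,R}\subset R^n$, with $\lim_{R\to\infty}\liminf_nP(f\in\mathcal F_{n,R})=1$, for which the following holds. Fix $R$ and any sequence $\underline t_p\to\infty$. Uniformly over $f\in\mathcal F_{n,R}$, $\|u\|\le1$ and $\underline t_p\le t\le\sqrt{\log p}$,*
$$P\big(\psi(\sqrt\rho f+\sigma(z+u))>t\mid f\big)=(1+o(1))\,[T_t(b_u)+T_t(-b_u)],\qquad z\sim N(0,I_n).$$

**Remark.** The proof also covers $\rho=0$, where $b_u=0$ and $V_0=a_0^2:=(\pi-2)/(4\pi)$. In this range of $t$, it gives the constant that Jin and Wang conjecture after their Theorem 2.3. For $\rho>0$ and $u=0$, the tail is a shifted and rescaled version of that null tail, up to a bounded factor. This is in line with Efron's (2007) account of how correlation produces an empirical null. Renormalizing the scores does not change their ranking, so it does not remove the ghost.

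**Remark.** Jin and Wang use thresholds $t=a_0\sqrt{2q\log p}$. For $0<q<V_0/a_0^2$, Theorem 2.4 gives $|J|=p^{1-qa_0^2/V_0+o_P(1)}$. In this range, Theorem 2.3 shows that $\hat\eta_2$ converges to the ghost if $q<(1-\theta)V_0/a_0^2$, and becomes orthogonal to it if $q>(1-\theta)V_0/a_0^2$.

### 2.6. Post-selection eigen-analysis

The first lemma removes the true factors. Write $x_j=Fa_j+\zeta_j$, and let $\Pi$ be the projection on the orthogonal complement of $\bf 1$ and the columns of $F$. For a normalization $\bar m\ge|J|$, define
$$\hat M=\frac1{\bar m}\sum_Ja_ja_j',\quad\hat\Gamma=\frac1{\bar m}\sum_J\Pi\zeta_ja_j',\quad\hat C=\frac1{\bar m}\sum_J\Pi\zeta_j\zeta_j'\Pi,\quad\hat T=\hat C-\hat\Gamma\hat M^{-1}\hat\Gamma'.$$
Let $\epsilon_n=n^{-1/2}$ in model (2.1), and $\epsilon_n=n^{-1/3}$ in the model of Corollary 2.1.

**Lemma 2.1.** *With probability tending to one, for all $J$ and $\bar m$ with $\|\hat M^{-1}\|+\|\hat C\|\le\log^2p$, we have on ${\bf 1}^\perp$*
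$$\big\|(I+W_JW_J'/\bar m)^{-1}-\Pi(I+\hat T)^{-1}\Pi\big\|\le L_p\epsilon_n.$$

The lemma rests on a consequence of block inversion that we shall use twice. If the block matrix below is positive semidefinite, $A\ge1$, $b\ge1$ and $\|M_*^{-1}\|+\|\Gamma_*\|\le b$, then
$$\Big\|\Big(I+\begin{bmatrix}A^2M_*&A\Gamma_*'\\A\Gamma_*&C_*\end{bmatrix}\Big)^{-1}-0\oplus(I+C_*-\Gamma_*M_*^{-1}\Gamma_*')^{-1}\Big\|\le Cb^4/A.\tag{2.5}$$

The second lemma finds the moments of the selected noise at a fixed threshold. Let $\chi_{a,n}=1\{\psi(Fa+\sigma_az)>t\}$, and put
$$\pi_{a,n}=E[\chi_{a,n}\mid F],\qquad\beta_{a,n}=E[z\chi_{a,n}\mid F],\qquad Q_{a,n}=E[(zz'-I)\chi_{a,n}\mid F].$$
Let $E_N$ be the matrix with columns $e_0[F],\dots,e_N[F]$. Let $\beta_a^N$ and $Q_a^N$ be the vector and the symmetric matrix that represent $\beta_a$ and $q_a$ on the span of $e_0,\dots,e_N$.

**Lemma 2.2.** *For each $a$, as $n\to\infty$ and then $N\to\infty$,*
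$$|\pi_{a,n}-\pi_a|+\|\beta_{a,n}-E_N\beta_a^N\|+\|Q_{a,n}-E_NQ_a^NE_N'\|\to0.$$

The third lemma determines the sign of the distortion.

**Lemma 2.3.** *Fix $a$ and $g$, and let $b(h)=E[g(f)z\,h(x_a)]$ for $h\in\mathcal H$. If $b\equiv0$, then $q_a(g)=0$. If $b\not\equiv0$, then $q_a(g)>0$ under either of the following conditions:*

*(i) $\pi_a<1$ and $\beta_a(g)=0$;*

*(ii) $\pi_a<1/2$.*

The last lemma treats diverging thresholds in model (1.2).

**Lemma 2.4.** *Let $f$ and $t$ be as in Theorem 2.4, with $|B_n(0)|\ge1/R$. Let $z\sim N(0,I_n)$ be conditioned on $\psi(\sqrt\rho f+\sigma z)>t$, and put $Y=\Pi(z-Ez)$. Uniformly in $f$ and $t$:*

*(a) the law of $z$ has density at most $p^C$ with respect to $N(0,I_n)$, and $\|Ez\|\le C\sqrt{\log p}$;*

*(b) the variables $\langle u,Y\rangle$, $\|u\|=1$, have bounded subexponential norm;*

*(c) $\mathrm{Cov}(Y)=\Pi+\ell_\rho u_+u_+'-\kappa_\rho u_-u_-'+o(1)$ in spectral norm. Here $\kappa_\rho\in(0,1)$ is a constant, $u_+$ and $u_-$ are orthonormal, and $\cos^2(u_+,g_\rho[f])\to1$.*

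### 2.7. Proofs of the main results

**Proof of Theorem 2.1.** Take $\bar m=p$. Given $F$, the vectors $1\{j\in J\}(a_j,\sigma_{a_j}z_j)$ are iid and sub-Gaussian with an absolute constant. Their sample second moment matrix is therefore within $O_P(\sqrt{n/p})$ of its conditional mean (Vershynin, 2012, Remark 5.40). Up to $o_P(1)$ in norm,
$$\hat M=\int\pi_{a,n}aa'\,d\nu,\qquad\hat\Gamma=\Pi\int\sigma_a\beta_{a,n}a'\,d\nu,\qquad\hat C=\Pi\Big[\int\sigma_a^2(\pi_{a,n}I+Q_{a,n})\,d\nu\Big]\Pi.$$

By (B.1), the errors in Lemma 2.2 are bounded when $\|E_N\|\le2$, so we may integrate that lemma over $a$. Moreover $E_N'E_N\to I$. The projection $\Pi$ annihilates the columns of $E_N$ of degree at most one, and changes the others by $o_P(1)$. Hence $\hat M\to M$, $\|\hat C\|=O_P(1)$, and
$$\|\hat T-c\,\Pi-E_N\mathcal K^NE_N'\|\to0\qquad\text{as }n\to\infty\text{ and then }N\to\infty.\tag{2.6}$$
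Here $\mathcal K^N$ is the matrix of $\mathcal K$ on $e_0,\dots,e_N$, with $\mathcal K$ extended by zero to affine functions. Since $\mathcal K$ is compact, $\mathcal K^N\to\mathcal K$ in norm. All three claims now follow from (2.6) and Lemma 2.1, by Weyl's inequality and the Davis–Kahan theorem. ∎

**Proof of Theorem 2.2.** Let $\mathcal V$ be the linear span of $H_k(f^{(1)})$, $k\ge2$, where the superscript denotes the first coordinate. We have
$$E[H_k(f^{(1)})z\mid x_a]=(a^{(1)})^k\sigma_aH_{k+1}(x_a).$$
So if $0\ne g\in\mathcal V$ and $a^{(1)}\ne0$, then $E[g(f)z\mid x_a]$ is a nonzero polynomial orthogonal to $1,x,x^2$. As the score is omnibus, $b\not\equiv0$ in Lemma 2.3. Also $\nu(a^{(1)}\ne0)>0$.

Consider (a). Lemma 2.3(ii) gives $\int\sigma_a^2q_a(g)\,d\nu>0$ for all nonzero $g\in\mathcal V$. Thus (2.3) is strictly positive on the nonzero elements of $\mathcal V\cap\ker\Gamma$. This space has infinite dimension, so the min–max principle gives infinitely many positive eigenvalues.

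To bound the probability of the event, write $\mathbb G(h(x_a))=B_a(h)+G_a(h)$, where $B_a(h)=\mathbb G(E[h(x_a)\mid f])$ and $G_a$ is independent of $\mathcal B$. Let $\|\cdot\|_{\mathcal H}$ be the supremum norm over $\mathcal H$. The degree-$k$ part of $E[h(x_a)\mid f]$ has norm at most $C\bar a^k$, and lies in a fixed space of dimension at most $(k+1)^d$. Summing over $k$ gives $E\sup_a\|B_a\|_{\mathcal H}<\infty$. By Jensen's inequality, $E\|G_a\|_{\mathcal H}\le E\Psi_a=E\Psi_0<\infty$. Markov's inequality then gives $\pi_a<1/2$ for all $a$ once $t>\sup_a\|B_a\|_{\mathcal H}+2E\Psi_0$.

Consider (b). On Hermite degree $k\ge3$, the covariances of $B_a$ and $G_a$ are $\|a\|^{2k}$ and $1-\|a\|^{2k}$ times that of their sum. So $G_a$ has the law of a small multiple of a copy of $B_a$ plus an independent centered Gaussian process. The support of a tight centered Gaussian law is a linear space. Hence $-B_a$ lies in the support of $G_a$, and $\pi_a<1$, almost surely. Now restrict $\mathcal V$ by the finitely many linear conditions $\beta_a(g)=0$, which imply $\Gamma(g)=0$, and apply Lemma 2.3(i). ∎

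**Proof of Corollary 2.1.** Let $\delta=n\|\mu\|^2/p=p^{2\theta/3-\vartheta+o(1)}$. By assumption $\delta\to0$, while $\delta$ exceeds both $\sqrt{n/p}$ and $\epsilon_n$ by a power of $p$.

Without screening, put $\hat c=p^{-1}\sum_j\sigma_{a_j}^2$. Expanding $\zeta_j=\sigma_{a_j}z_j+\mu_jy$ gives
$$\hat C=\hat c\,\Pi+\delta\,\Pi yy'\Pi/n+O_P(\sqrt{n/p}),\qquad\|\hat\Gamma\|^2=O_P(n/p+\delta|S|/p).$$
So $\hat T=\hat c\,\Pi+\delta\,\Pi yy'\Pi/n+o_P(\delta)$. Lemma 2.1 and the Davis–Kahan theorem give the first claim.

With screening, the columns in $S$ contribute $O_P((n+|S|)/p+\delta)$ to $\hat C$ and $O(|S|/p)$ to $\hat M$, whichever of them are retained. They therefore contribute $o_P(1)$ to $\hat\Gamma$, and (2.6) is unchanged. Since every $\lambda_k$ is positive, each fixed eigenvector lies arbitrarily close to the column space of $E_N$ for large $N$. But $\|E_N'y\|=O_P(1)$ for fixed $N$, while $\|y\|\sim\sqrt n$. ∎

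For Theorem 2.3 we quote two results about $S_m=m^{-1}\sum_jY_jY_j'$, where $Y_1,\dots,Y_m$ are iid in $R^n$.

- **(R1)** (Adamczak et al., 2011, Theorem 1.) Suppose $m\ge n$, the one-dimensional marginals have bounded subexponential norm, and $P(\max_j\|Y_j\|>C\sqrt n)\le e^{-\sqrt n}$. Then $\|S_m-ES_m\|\le C\sqrt{n/m}$ with probability at least $1-2e^{-\sqrt n/C}$.

- **(R2)** (A special case of the nonlinear spiked covariance theorem of Wang, Wu and Fan, 2024.) Let $m/n\to\gamma\in(0,\infty)$ and $EY_1=0$. Suppose a fixed number of eigenvalues of $\Sigma=\mathrm{Cov}(Y_1)$ have distinct positive limits $1+\ell_i\neq1$, and the rest tend to one uniformly. Suppose $\|S_m\|\le C$ outside an event of superpolynomially small probability. Suppose also that for each $k$, uniformly over matrices $D$,
$$E|Y_1'DY_1-\mathrm{tr}D\Sigma|^k+E|Y_1'DY_2|^k\le L_p\|D\|_F^k.\tag{2.7}$$
Then each $\ell_i>\gamma^{-1/2}$ produces one eigenvalue of $S_m$ with limit $\Lambda_\gamma(\ell_i)$. The squared cosine between the sample and population eigenvectors tends to $(\gamma\ell_i^2-1)/(\gamma\ell_i^2+\ell_i)$. Any fixed number of the next eigenvalues tend to $(1+\gamma^{-1/2})^2$.

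The limits in (R2) are those of the Gaussian spiked model (Baik, Ben Arous and Péché, 2005; Paul, 2007).

**Proof of Theorem 2.3.** The variable $B_n(0)$ has a nondegenerate normal limit. Letting $R\to\infty$ at the end, we may therefore condition on $f\in\mathcal F_{n,R}$ with $|B_n(0)|\ge1/R$. Given $f$, the scores are iid with a continuous law.

Let $t$ be the $(m+1)$-th largest score. Apply Theorem 2.4 with $u=0$. Since $2V_0<1$, with probability tending to one no score exceeds $\sqrt{\log p}$. Likewise, more than $p/\omega_p+1$ scores exceed $\underline t_p$ if $\underline t_p\to\infty$ slowly enough; in part (a) we take $\omega_p=\log p$. Thus $\underline t_p\le t\le\sqrt{\log p}$ for all $m$ under consideration.

Given $t$ and $J$, the retained $z_j$ are iid with the law in Lemma 2.4. Let $Y_j$ be the corresponding vectors in the range of $\Pi$, and let $\hat S=S_m-\bar Y\bar Y'$. With $\bar m=m$,
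$$\hat M=\rho,\qquad\hat T=(1-\rho)\hat S,\qquad\|\hat C\|\le2\|S_m\|+C\log p.$$
Lemma 2.4(a) gives $P(\max_j\|Y_j\|>3\sqrt n)\le p^Ce^{-n/2}$. So (R1) applies to $Y_j$, and also to $(A,Y_j)$ for any fixed $A$. In particular $\|S_m\|\le C$ in cases (a) and (b); if $m<n$, add independent copies to see this. By Lemma 2.1, it remains to study $\hat S$.

Consider (b). Applying (R1) to $(1,Y_j)$ gives $\|\hat S-\mathrm{Cov}(Y)\|\le C\sqrt{n/m}$. The exceptional probability survives a union bound over $m\le p$. Lemma 2.4(c) gives the claim.

Consider (a). Under $N(0,I)$, linear, bilinear and centered quadratic forms have exponential tails on the scale of their Euclidean or Frobenius norms. A density bounded by $p^C$ enlarges this scale by a factor $O(\log p)$. Together with $\|Ez\|\le L_p$, this proves (2.7).

To handle the centering in $\hat S$, attach independent random signs and apply (R2) to $\pm(A,Y_j)$, with $A$ fixed and large. These vectors satisfy (2.7) for the same reason, and their covariance is $A^2\oplus\mathrm{Cov}(Y)$. So (R2) gives the limits of the second and third sample eigenvalues, and of the second eigenvector when $\gamma\ell_\rho^2>1$. These limits do not depend on $A$. Letting $A\to\infty$ in (2.5) transfers them to the first two eigenvalues and the first eigenvector of $\hat S$.

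It remains to treat the top eigenvector $\hat u$ of $\hat S$ when $\gamma\ell_\rho^2\le1$. Let $D=I+\epsilon u_+u_+'$. The same argument applies to the vectors $DY_j$, whose spike is $\ell'=(1+\epsilon)^2(1+\ell_\rho)-1$. Also,
$$\|D\hat SD\|=\|\hat S^{1/2}D^2\hat S^{1/2}\|\ge\|\hat S\|\,(1+2\epsilon\langle\hat u,u_+\rangle^2).$$
Hence $2\epsilon\langle\hat u,u_+\rangle^2\le\Lambda_\gamma(\ell')/\Lambda_\gamma(\ell_\rho)-1+o_P(1)=O(\epsilon^2)+o_P(1)$. Let $\epsilon\to0$.

Consider (c). Let $u$ be the unit vector along $\Pi g_\rho[f]$. Then
$$\hat\lambda_2\langle\hat\eta_2,u\rangle^2\le\sum_J\langle W_j,u\rangle^2\le Cm\max_{j\le p}\langle z_j,u\rangle^2=m\,O_P(\log p).$$
All pairs of columns have sample correlation $\rho+o_P(1)$, uniformly. Interlacing therefore gives $\hat\lambda_2\ge(1-\rho+o_P(1))n$, and the claim follows. ∎

## 3. Connections and extensions

Ghosts resemble the horseshoes of multidimensional scaling (Diaconis, Goel and Holmes, 2008) and the uninformative spikes caused by an entrywise nonlinearity (Benigni and Péché, 2022). In our setting the data are Gaussian, the PCA is linear, and the retained columns are only standardized. The nonlinearity enters through the choice of columns. The effect also differs from that of projection pursuit, which can find non-Gaussian views of Gaussian data by searching over directions (Bickel, Kur and Nadler, 2018). Here no direction is optimized for non-Gaussianity.

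Splitting the subjects removes the ghosts. Suppose we screen on one half and run PCA on the other. The noise of the second half is independent of $J$. So, for $|J|\gg n$ and $\bar m=|J|$, the matrix $\hat T$ is a multiple of $\Pi$ up to $O_P(\sqrt{n/|J|})$. Splitting the features does not help, by Theorem 2.3(b).

Ghosts come after the $d$ true factors. They matter when further components are used for clustering, or when the number of classes is estimated from outlying eigenvalues. Our results do not conflict with the consistency theorem of Jin and Wang, which assumes independent noise. We have not determined where their Higher Criticism threshold falls in model (1.2).

Finally, the results are asymptotic. The proof of Lemma 2.4 discards the smaller of the two terms in Theorem 2.4, whose relative weight $\exp(-2t|B_n(0)|/V_0)$ decays slowly. At moderate thresholds we therefore expect an even, bell-shaped ghost close to $k_0$ to be visible as well. We have not proved a finite-sample statement of this kind.

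## Appendix A. Proof of Theorem 2.4

### A.1. The Gaussian limit

Let $G$ be the centered Gaussian process with covariance $E\,\mathrm{Cov}(h_v(x),h_w(x)\mid f)$, where $x=\sqrt\rho f+\sigma z$ is a single entry. This covariance is $\Phi(v\wedge w)$ minus a smooth symmetric function. Hence
$$E(G(v)-G(w))^2\sim\phi(0)|v-w|\qquad\text{as }v,w\to0.\tag{A.1}$$
Since $h_v$ is a projection of an indicator, also $E(G(v)-G(w))^2\le|\Phi(v)-\Phi(w)|$ for all $v,w$.

Put $\phi_k=\phi H_k$, so that $h_v=-\sum_{k\ge3}\phi_{k-1}(v)H_k/k!$. By Mehler's formula, the variance of $G(v)$ is
$$V(v)=\int_\rho^1\sum_{k\ge2}\frac{r^k\phi_k(v)^2}{k!}\,dr=\frac1{2\pi}\int_\rho^1\Big[\frac{e^{-v^2/(1+r)}}{\sqrt{1-r^2}}-(1+rv^2)e^{-v^2}\Big]dr.$$
Integrating gives $V(v)=V_0-V_2v^2+O(v^4)$.

The origin is the unique global maximum of $V$, by Sonin's classical argument. For even $k$, the terms $k$ and $k+1$ of the series add up to at most $r^kA_k(v)/k!$, where $A_k=\phi_k^2+\phi_{k+1}^2/(k+1)$. Equality holds at $v=0$. The Hermite recursion gives $A_k'(v)=-2v\phi_{k+1}(v)^2/(k+1)$. Hence
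$$\sup_{|v|\ge\delta}V(v)<V_0\qquad\text{for every }\delta>0.\tag{A.2}$$

**Lemma A.1.** *As $t\to\infty$, uniformly over $b$ in a bounded subset of $C^2(R)$,*
$$P\big(\sup_v|G(v)+b(v)|>t\big)\sim T_t(b)+T_t(-b).$$
*The same holds with the supremum restricted to $[-1,1]$.*

**Proof.** We use the following case of Piterbarg (1996, Theorem D.3). If $O$ is a stationary centered Gaussian process with covariance $e^{-c_0|v|}$, then for fixed $\alpha,\delta>0$,
$$P\big(O(v)>\tau(1+\alpha v^2)\text{ for some }|v|\le\delta\big)\sim\frac{c_0}{\sqrt{2\alpha}}\,e^{-\tau^2/2},\qquad\tau\to\infty.\tag{A.3}$$

Fix $\epsilon>0$ and take $\delta$ small. By (A.2) and the Borell–TIS inequality, the range $|v|\ge\delta$ is negligible. If $G+b$ crosses both $t$ and $-t$ inside $[-\delta,\delta]$, then some increment of $G$ there exceeds $2t-C$. These increments have variance $O(\delta)$, so this event is also negligible. It therefore suffices to treat the upper crossing on $[-\delta,\delta]$.

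This is the event that $G/\sqrt V$ crosses the boundary $\tau(v)=(t-b(v))/\sqrt{V(v)}$. Uniformly in $b$,
$$\tau'(0)=-b'(0)/\sqrt{V_0},\qquad\tau''(v)=t\,(V^{-1/2})''(v)+O(1),\qquad(V^{-1/2})''(0)=V_2V_0^{-3/2}.$$
So $\tau$ has a minimizer $v_*=O(1/t)$, and its minimum $\tau_*$ satisfies
$$\tau_*^2=\frac{(t-b(0))^2}{V_0}-\frac{b'(0)^2}{V_2}+o(1).$$
On $[-\delta,\delta]$, the boundary lies between the two parabolas $\tau_*[1+(1\pm\epsilon)\alpha(v-v_*)^2]$, where $\alpha=V_2/(2V_0)$.

By (A.1), the correlation of $G/\sqrt V$ on this interval lies between $e^{-(1\pm\epsilon)c_0|v-w|}$, where $c_0=\phi(0)/(2V_0)$. Slepian's inequality bounds the crossing probability on both sides by crossing probabilities of stationary processes. By stationarity we may move $v_*$ to the origin. The shifted interval contains $[-\delta/2,\delta/2]$ and is contained in $[-2\delta,2\delta]$. Apply (A.3) and let $\epsilon\to0$. Since $c_0/\sqrt{2\alpha}=(8\pi V_0V_2)^{-1/2}$, we obtain $T_t(b)$. ∎

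### A.2. Passing to the KS statistic

Let $D$ be a large constant, let $N=\lceil\log^4p\rceil$, and let $\mathcal G=\{\Phi^{-1}(i/N):1\le i<N\}$. Put $S(v)=n^{-1/2}\sum_ih_v(x_i)$, and define the exceptional set
$$\mathcal E=\Big\{x:\big|\psi(x)-\max_{v\in\mathcal G}|S(v)|\big|>1/\log p\Big\}.$$

First, we show that $P(\mathcal E)\le p^{-3D}$ for $x\sim N(0,I_n)$ and large $p$. Let $\alpha_n(v)=n^{-1/2}\sum_i(1\{x_i\le v\}-\Phi(v))$. By Bernstein's inequality and a union bound over the quantiles $\Phi^{-1}(i/n)$, the following hold outside an event of probability $p^{-3D}$:
$$|\bar x|+|\hat\sigma-1|\le C\sqrt{\log p/n},\qquad|\alpha_n(v)-\alpha_n(w)|\le C\sqrt{\log p/N}\ \text{ whenever }|\Phi(v)-\Phi(w)|\le2/N.$$
The process in (1.1) equals $\alpha_n(\bar x+\hat\sigma v)+\sqrt n[\Phi(\bar x+\hat\sigma v)-\Phi(v)]$. By Taylor expansion, this is $S(v)+O(\sqrt{\log p/N})$ uniformly in $v$. The functions $\phi(v)$ and $v\phi(v)$ vary by $O(\log N/N)$ on each cell of the grid. So passing to the grid costs another $O(\sqrt{\log p/N})=o(1/\log p)$.

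Second, we define $\mathcal F_{n,R}$ as the set of $f$ for which $P(\mathcal E\mid f)\le p^{-2D}$, $\max_i|f_i|\le\log p$, and
$$\sup_s\Big|\sum_i(1\{f_i\le s\}-\Phi(s))\Big|+\Big|\sum_if_i\Big|+\Big|\sum_i(f_i^2-1)\Big|\le R\sqrt n.$$
Markov's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give the required probability. On this set we have three facts.

- By integration by parts, $B_n$ is bounded in $C^2(R)$. By Cauchy–Schwarz, so is $b_u$ for $\|u\|\le1$.
- Again by integration by parts, if $g$ and $g'$ are bounded by a fixed polynomial, then
$$\Big|n^{-1}\sum_ig(f_i)-\int g\phi\Big|\le L_pn^{-1/2}.\tag{A.4}$$
- After $z$ is shifted by $u$, the set $\mathcal E$ has conditional probability at most $e^{1/2}p^{-D}$. This follows from Cauchy–Schwarz applied to the likelihood ratio.

Third, we approximate the vector $(S(v))_{v\in\mathcal G}$ when $x=\sqrt\rho f+\sigma(z+u)$. Since $\bar h_v''$ is uniformly bounded, its mean is $b_u(v)+O(n^{-1/2})$. The covariance of $h_v$ and $h_w$ under $N(s,\sigma^2)$, and its derivative in $s$, are bounded by $C(1+s^4)$. By (A.4) and $\sum_i|u_i|\le\sqrt n$, the covariance matrix of the vector is within $L_pn^{-1/2}$ of that of $(G(v))_{v\in\mathcal G}$. Truncating each $z_i$ at $\log p$ has a superpolynomially small effect, and bounds each summand by $L_pn^{-1/2}$ in norm.

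We now use the theorem of Zaitsev (1987). A sum of independent centered vectors in $R^N$, each of norm at most $\tau$, can be coupled with a Gaussian vector of the same covariance so that they differ by more than $\epsilon$ with probability at most $CN^{5/2}\exp\{-\epsilon/(CN^{5/2}\tau)\}$. Gaussian vectors with nearby covariances can be coupled using $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\|\Sigma_1-\Sigma_2\|^{1/2}$. Together these give a coupling under which
$$\max_{v\in\mathcal G}|S(v)-G(v)-b_u(v)|\le1/\log p$$
with probability $1-O(p^{-D})$. By Dudley's bound and the Borell–TIS inequality, with the same probability $G+b_u$ varies by at most $1/\log p$ on each cell that meets $[-1,1]$.

Up to an additive $O(p^{-D})$, the probability in the theorem therefore lies between
$$P\Big(\sup_{[-1,1]}|G+b_u|>t+\frac3{\log p}\Big)\qquad\text{and}\qquad P\Big(\sup_R|G+b_u|>t-\frac3{\log p}\Big).$$
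Since $t/\log p\to0$, Lemma A.1 makes both equivalent to $T_t(b_u)+T_t(-b_u)$. This quantity is at least $p^{-1/(2V_0)-o(1)}$, so the additive error is negligible once $D>1/(2V_0)$. ∎

## Appendix B. Proofs of Lemmas 2.1–2.4

### B.1. Proof of Lemma 2.1

We first check (2.5). The matrix to be inverted has upper left block $I+A^2M_*$, whose inverse has norm at most $b/A^2$. Its Schur complement is $I+C_*-\Gamma_*(M_*+A^{-2}I)^{-1}\Gamma_*'$. This differs from $I+C_*-\Gamma_*M_*^{-1}\Gamma_*'$ by at most $b^4/A^2$, and both matrices dominate $I$. The block inversion formula now gives (2.5).

Let $F_c$ be $F$ with its columns centered, and let $U=F_c(F_c'F_c)^{-1/2}$. Then ${\bf 1}^\perp$ is the orthogonal sum of the ranges of $U$ and $\Pi$. Write $\hat\sigma_j$ for the sample standard deviation of $x_j$. By Gaussian tail bounds, with probability tending to one,
$$\|F_c'F_c/n-I\|+\max_j|\hat\sigma_j-1|+n^{-1/2}\max_j\|U'\zeta_j\|\le L_p\epsilon_n.$$
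On this event, $U'W_j=\sqrt n\,(a_j+O(L_p\epsilon_n))$ and $\Pi W_j=\Pi\zeta_j/\hat\sigma_j$ for all $j$.

The matrix with columns $\bar m^{-1/2}\Pi\zeta_j$, $j\in J$, has norm $\|\hat C\|^{1/2}\le\log p$. Hence $W_JW_J'/\bar m$ has the block form in (2.5), with $A=\sqrt n$ and with $(M_*,\Gamma_*,C_*)$ within $L_p\epsilon_n$ of $(\hat M,\hat\Gamma,\hat C)$. The lemma follows. ∎

### B.2. Proof of Lemma 2.2

The functions $1$, $z_i$, $z_iz_k$ ($i<k$) and $(z_i^2-1)/\sqrt2$ are orthonormal. So for any $w=w(F,z)$, Bessel's inequality gives
$$E[w\mid F]^2+\|E[zw\mid F]\|^2+\tfrac12\|E[(zz'-I)w\mid F]\|_F^2\le E[w^2\mid F].\tag{B.1}$$
The same inequality holds in the limit, with $\mathcal B$ in place of $F$ and $(\xi(e_r))_{r\ge0}$ in place of $z$. It allows us to replace the selection indicator by any approximation in $L^2$.

For $(r,k)\ne(0,0)$, put
$$\xi_{rk}=\mathbb G\big(e_r(f)H_k(z)/\sqrt{k!}\big),\qquad\xi_{rk}^n=n^{-1/2}\sum_ie_r(f_i)H_k(z_i)/\sqrt{k!}.$$
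Given $\epsilon>0$, choose a smooth compactly supported function $w$ of finitely many $\xi_{rk}$ with $E(\chi_a-w(\xi))^2<\epsilon$. By the Donsker property, the score and these finitely many $\xi^n_{rk}$ converge jointly in law to $(\Psi_a,\xi)$. The distribution function of $\Psi_a$ is positive and log-concave on $(0,\infty)$, so it is continuous at $t$. Hence $E(\chi_{a,n}-w(\xi^n))^2<\epsilon$ for large $n$. By (B.1), it suffices to prove the lemma with $w$ in place of the indicators, and with $N$ larger than every index $r$ that $w$ uses.

For a unit vector $u$, let $\partial_u$ be the derivative in $z$ along $u$. Gaussian integration by parts gives
$$u'E[zw\mid F]=E[\partial_uw\mid F],\qquad u'E[(zz'-I)w\mid F]u=E[\partial_u^2w\mid F].$$
We have $\partial_u\xi_{r0}^n=0$ and $\partial_u\xi_{r1}^n=\langle u,e_r[F]\rangle$. For $k\ge2$, the derivative $\partial_u\xi^n_{rk}$ is a sum of conditionally independent centered terms. Its conditional $L^2$ norm is at most $Cn^{-1/2}\max_i|e_r(f_i)|=o_P(1)$. The same bound holds for every $\partial_u^2\xi_{rk}^n$, because $\sum_iu_i^2=1$.

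These bounds are uniform in $u$. Writing $\nabla$ for the gradient in the coordinates $(\xi_{r1})_{r\le N}$, we obtain, in norm,
$$E[zw\mid F]=E_N\,E[\nabla w(\xi^n)\mid F]+o_P(1),\qquad E[(zz'-I)w\mid F]=E_N\,E[\nabla^2w(\xi^n)\mid F]\,E_N'+o_P(1).$$

The coordinates $\xi_{r0}^n$ are $F$-measurable and converge to $\xi_{r0}$ by the coupling. Given $F$, the other coordinates are asymptotically iid $N(0,1)$, by Lyapunov's theorem. So the conditional means of $w$, $\nabla w$ and $\nabla^2w$ given $F$ converge to those given $\mathcal B$. Integrating by parts in the limit identifies the last two with $E[\xi_{r1}w\mid\mathcal B]$ and $E[(\xi_{r1}\xi_{s1}-\delta_{rs})w\mid\mathcal B]$. ∎

### B.3. Proof of Lemma 2.3

Condition on $\mathcal B$ and take $\|g\|=1$. With $B_a$ and $G_a$ as in the proof of Theorem 2.2, write $G_a=G^\perp+\xi(g)\,b$, where $G^\perp$ is independent of $\xi(g)$. If $b\equiv0$, then $\chi_a$ is independent of $\xi(g)$ and $q_a(g)=0$.

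Suppose $b\not\equiv0$, and define
$$w(s)=P(\|B_a+G^\perp+sb\|_{\mathcal H}\le t),\qquad\Theta(s)=\int w(x)\phi(x-s)\,dx=P(\|B_a+G_a+sb\|_{\mathcal H}\le t).$$
Then $\Theta(0)=1-\pi_a$, $\Theta'(0)=-\beta_a(g)$ and $\Theta''(0)=-q_a(g)$. By Prékopa's theorem $w$ is log-concave, and $w(s)\to0$ as $|s|\to\infty$.

Consider (i), which is a strict form of the Brascamp–Lieb variance bound. The function $\Delta=(w-\Theta(0))\phi$ is orthogonal to $1$ by definition, and to $s$ by assumption. Since $\Theta(0)>0$, the set $\{w>\Theta(0)\}$ is a bounded interval, with endpoints $s_1<s_2$. Therefore
$$-q_a(g)=\int s^2\Delta(s)\,ds=\int(s-s_1)(s-s_2)\Delta(s)\,ds<0.$$

Consider (ii). Ehrhard's (1983) inequality states that $\Phi^{-1}$ of the Gaussian measure of a convex set is concave under Minkowski combinations. Apply it to translates of a ball, first for finite subsets of $\mathcal H$ and then in the limit. It shows that $U=\Phi^{-1}\circ\Theta$ is concave. Since $\pi_a<1/2$, we have $U(0)>0$. Hence
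$$q_a(g)=\phi(U(0))\,[U(0)U'(0)^2-U''(0)]\ge\frac{U(0)}{\phi(U(0))}\,\beta_a(g)^2.$$
This is positive if $\beta_a(g)\ne0$. Otherwise (i) applies. ∎

### B.4. Proof of Lemma 2.4

The density bound follows from Theorem 2.4 with $u=0$. Let $P_t(u)$ be the probability in that theorem. Completing the square gives, under the conditioned law,
$$Ee^{\langle u,z\rangle}=e^{\|u\|^2/2}P_t(u)/P_t(0).$$

Let $\varsigma$ be the sign of $B_n(0)$. There is a constant $s_0=s_0(R)\in(0,1]$ such that $\varsigma b_u(0)\ge1/(2R)$ for $\|u\|\le s_0$. For such $u$,
$$T_t(-\varsigma b_u)/T_t(\varsigma b_u)=e^{-2t\varsigma b_u(0)/V_0}\to0.$$
Write $\dot k=\partial_vk_v|_{v=0}$. By (2.4), uniformly over $\|u\|\le s_0$,
$$\log Ee^{\langle u,z\rangle}=\langle u,\mathfrak m\rangle+\tfrac12u'\Sigma_nu+o(1),$$
where
$$\mathfrak m=\frac{\varsigma t-B_n(0)}{V_0}\,k_0[f]+\frac{B_n'(0)}{V_2}\,\dot k[f],\qquad\Sigma_n=I-\frac{k_0[f]k_0[f]'}{V_0}+\frac{\dot k[f]\dot k[f]'}{V_2}.$$

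Thus the marginals of $z-\mathfrak m$ have bounded subexponential norm. Along any sequence of unit vectors, their moment generating functions are analytic and bounded on the disc $|s|<s_0$. By Vitali's theorem, the approximation extends to their derivatives at zero. Hence $\|Ez-\mathfrak m\|\to0$ and $\|\mathrm{Cov}(z)-\Sigma_n\|\to0$. This proves (a) and (b).

For (c), direct calculation gives
$$k_0(x)=\sigma\phi(0)-\phi(\sqrt\rho\,x/\sigma),\qquad\dot k=-\sigma\sqrt{\rho/(2\pi)}\;g_\rho,\qquad\|g_\rho\|^2=(1-\rho^2)^{-3/2}-1.$$
The four functions $1,x,k_0,\dot k$ are mutually orthogonal, and $\|\dot k\|^2/V_2=\ell_\rho$.

Put $\kappa_\rho=\|k_0\|^2/V_0$. The function $k_0(f)z$ is the projection of $h_0(x)-E[h_0(x)\mid f]$ on the functions linear in $z$. The latter function has squared norm $V_0$, and it has a jump in $z$. So $0<\kappa_\rho<1$. By (A.4), the inner products among $1[f]$, $x[f]$, $k_0[f]$ and $\dot k[f]$ converge to those of the functions. Applying $\Pi$ on both sides of $\Sigma_n$ proves (c). ∎
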